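\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Poi}{Poi}

\title{The Detectable Changes of a Multitype Galton--Watson Process}
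\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Every change detection test reacts to some changes of the model and overlooks others. When a change is overlooked, one would like to know whether a better test would have found it, or whether the observations do not contain the evidence. We decide this question for multitype Galton--Watson processes with immigration, observed through their generation sizes.

The null hypothesis $\mathcal H_0$ states that the offspring and innovation distributions are the same in every generation. Ned\'enyi (2014) proposed online CUSUM tests of this hypothesis. They need a subcritical process with independent components and enough moments, their level is asymptotic, and their consistency theorem concerns changes of the expected values. The hypothesis itself involves none of these restrictions. We therefore call an open-end test \emph{honest} if its probability of ever raising an alarm is at most $\alpha$ for every Galton--Watson process satisfying $\mathcal H_0$.

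We construct a single honest test that is consistent against every change against which any honest test is consistent, even a test that is told the time of the change and the distributions before and after it. These distributions are subject to the assumptions of Subsection \ref{model}, and on either side of the change they may be subcritical, critical or supercritical. We also determine the undetectable changes.
\begin{itemize}
\item A change is detectable if it affects the offspring mean matrix, or if the process is recurrent before or after it.
\item In a transient critical process a change is undetectable exactly if it preserves an explicit finite list of moments.
\item In a supercritical process a change is undetectable exactly if it preserves the mean matrix and adds a \emph{completely positive} matrix to the averaged offspring covariance.
\end{itemize}
Thus detectability depends on the direction of the change. In a supercritical single-type process a decrease of the offspring variance can be detected, but an increase cannot. With many types it is NP-hard to decide whether a given change is detectable.

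The reason is that a time-homogeneous process can imitate a change by means of very rare, very large families. They do not occur while the population is small, and they act as additional Gaussian noise once it is large. Families are nonnegative vectors, so the covariance they add is completely positive. Under exponential growth the passage between the two phases takes a bounded number of generations, which is too few for conclusive evidence. At criticality it is slow, and the large families show up as outliers.

Tests of asymptotic level for changes in count processes are also given by Pap and Szab\'o (2013), Hudecov\'a et al.\ (2017) and Ned\'enyi (2018). The limits of estimation from one single-type trajectory were found by Lockhart (1982), Wei and Winnicki (1990) and Winnicki (1991); see Braunsteins et al.\ (2025) for controlled processes. These negative results compare two fixed models. They are the precursors of our critical case and of the supercritical case with unchanged variance. The obstruction to detecting an increase is different, since the variance is consistently estimable (Heyde, 1974). It is closer to the phenomena of Bahadur and Savage (1956) and Donoho (1988).

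The scheme of stopping when no candidate for a common distribution is left is due to Shekhar and Ramdas (2023) and Saha and Ramdas (2026). The use of compactness and closed sets in testing goes back to Levin (1973) and Dembo and Peres (1994). For i.i.d.\ data it is developed by Ram and Ramdas (2026), and Ramdas (2026) characterizes detectability in that setting. Our task is to find out what a growing population, which visits each state only finitely often, reveals about completely unrestricted offspring and innovation distributions.

Section \ref{main} defines the test and states the results. Section \ref{examples} contains examples, and Section \ref{proofs} the proofs.

\section{Main results}\label{main}

\subsection{Multitype Galton--Watson processes}\label{model}

Let $\N=\{0,1,\dots\}$, and let $e_1,\dots,e_p$ be the unit vectors of $\R^p$. Starting from an arbitrary fixed $X_0\in\N^p$, put
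\[
X_n=\sum_{i=1}^p\sum_{k=1}^{X_{n-1,i}}\xi_i(n,k)+\eta(n),\qquad n\ge1,
\]
where the summands are independent random vectors in $\N^p$. Their components may be dependent. A \emph{dynamics} is a list $\theta=(F_0,\dots,F_p)$ of distributions on $\N^p$, and $\Theta$ is the set of all dynamics. Step $n$ uses $\theta$ if $\eta(n)\sim F_0$ and $\xi_i(n,k)\sim F_i$. The transition distribution is then
\[
\pi_\theta(x,\cdot)=F_0*F_1^{*x_1}*\dots*F_p^{*x_p}.
\]
Let $P_\theta$ be the law of the whole trajectory when every step uses $\theta$. The hypothesis $\mathcal H_0$ says that the law is $P_\theta$ for some $\theta\in\Theta$.

Whenever the moments exist, $M$ is the matrix with columns $E\xi_i$, its spectral radius is $\varrho$, and for $x,t\in\R^p$
\[
b=E\eta,\qquad V(x)=\sum_{i=1}^px_i\Cov(\xi_i),\qquad K(x;t)=\sum_{i=1}^px_iE\big(t^\top(\xi_i-E\xi_i)\big)^3 .
\]
If $M$ has positive entries, $u$ and $v$ are its right and left Perron vectors, normalized by $\one^\top u=v^\top u=1$. So $V(u)$ is the offspring covariance averaged over the limiting proportions of the types.

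Nothing is assumed under $\mathcal H_0$. Under the alternative, each of the two dynamics will satisfy one of the following assumptions.

\begin{assumption}[stable dynamics]\label{stable}
$M$ and $b$ are finite, $\varrho<1$, and the invariant distribution is not concentrated on a hyperplane.
\end{assumption}

By Theorem 1 of Sz\H ucs (2014), a process with finite means and $\varrho<1$ has an aperiodic positive recurrent class that is reached almost surely from every state. Assumption \ref{stable} is weaker than the standing assumption of Ned\'enyi (2014).

\begin{assumption}[regular dynamics]\label{regular}\leavevmode
\begin{enumerate}
\item $F_0,\dots,F_p$ have finite moments of all orders.
\item Each of them gives positive mass to $0,e_1,\dots,e_p$.
\item If $\varrho>1$, then the eigenvalues of $M$ with $|\lambda|^2>\varrho$ are simple, and $\lambda\lambda'\ne\varrho$ for all eigenvalues $\lambda,\lambda'$.
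\end{enumerate}
\end{assumption}

By (ii), $M$ has positive entries and the covariance matrices of $F_0,\dots,F_p$ are positive definite. Condition (iii) holds for $p=1$, and for Lebesgue almost every $M$ in any dimension.

We call a regular dynamics \emph{transient} if
\[
\varrho>1,\qquad\text{or}\qquad \varrho=1\ \text{ and }\ 2v^\top b>v^\top V(u)v .
\]
All other stable or regular dynamics are called \emph{recurrent}. Subsection \ref{growth} justifies these names.

\subsection{Test statistics and alternative hypothesis}

Put $N_n=1+\one^\top X_{n-1}$, and $X_k=0$ for $k<0$. For $r\in\{1,\dots,p\}$ let $a_{n,1},\dots,a_{n,r}$ be the least squares coefficients, of minimal norm, in the regression of the vector $X_{n-1}$ on $X_{n-2},\dots,X_{n-r-1}$. We use the residuals
\begin{gather*}
J_n^{(r)}=\frac{X_{n-1}-\sum_{k=1}^ra_{n,k}X_{n-1-k}}{\sqrt{N_n}},\qquad
Z_n^{(r)}=\frac{X_n-\sum_{k=1}^ra_{n,k}X_{n-k}}{\sqrt{N_n}},\\
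Z_n^\theta=\frac{X_n-\sum_{i=1}^pX_{n-1,i}\sum_{\|y\|\le N_n}yF_i(y)}{\sqrt{N_n}} .
\end{gather*}
Note that $J_n^{(r)}$ is known at time $n-1$. A \emph{score} is one of the following sequences, multiplied by a rational number in $[-1,1]$:
\begin{itemize}
\item[(a)] the indicators of $\{X_{n-1}=x,\ X_n=y\}$, where $x,y\in\N^p$;
\item[(b)] the indicators of $\{\|X_n-X_{n-1}\|>d_n\}$, where $d_n=n^{3/5}$ or $d_n=n^n$;
\item[(c)] the real or imaginary part of $N_n^{-\gamma}\exp(\ii s^\top J_n^{(r)}+\ii t^\top Z_n-\delta\|Z_n\|^2)$, where $\gamma\in\{0,1/2\}$, $s,t\in\mathbb Q^p$, $\delta\ge0$ is rational, $1\le r\le p$, and $Z$ is $Z^{(r)}$ or $Z^\theta$.
\end{itemize}
Enumerate the scores as $g^1,g^2,\dots$, and define the cumulated sums
\[
S^j_{k,l}(\theta)=\sum_{n=k}^l\Big(g^j_n-\log E_\theta\big[e^{g^j_n}\mid X_0,\dots,X_{n-1}\big]\Big).
\]
The conditional expectation is computed from $\pi_\theta(X_{n-1},\cdot)$, so it is defined on every trajectory. For $\alpha\in(0,1)$ let
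\[
\Theta_n=\Big\{\theta\in\Theta:\ S^j_{k,l}(\theta)\le\log\frac{j(j+1)k(k+1)}{\alpha}\ \text{ for all } j\ge1,\ 1\le k\le l\le n\Big\}.
\]
The rejection time is $\tau=\inf\{n:\Theta_n=\emptyset\}$. No training sample has to be specified.

\begin{theorem}\label{level}
$P_\theta(\tau<\infty)\le\alpha$ for every $\theta\in\Theta$.
\end{theorem}

Under the alternative, steps $1,\dots,m$ use $\theta_0$ and all later steps use $\theta_*\ne\theta_0$. Let $Q_m$ be the law of the trajectory. The moments of the two dynamics carry the indices $0$ and $*$. A matrix is \emph{completely positive} if it is a finite sum of matrices $aa^\top$ with $a\in[0,\infty)^p$. Such matrices form a closed convex cone.

We call the change \emph{hidden} if both dynamics are regular and transient, $M_0=M_*$, and one of the following holds:
\begin{itemize}
\item[(C)] $\varrho=1$, $b_0=b_*$, $V_0(x)=V_*(x)$ for all $x$, and $K_0(u;t)=K_*(u;t)$ for all $t$;
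\item[(S)] $\varrho>1$ and $V_*(u)-V_0(u)$ is completely positive.
\end{itemize}

\begin{theorem}\label{power}
Let each of $\theta_0\ne\theta_*$ be stable or regular. If the change is not hidden, then $Q_m(\tau<\infty)\to1$ as $m\to\infty$, for every $\alpha\in(0,1)$.
\end{theorem}

Since $Q_m(\tau\le m)\le\alpha$, it follows that $Q_m(\tau<\infty\mid\tau>m)\to1$ as well.

\begin{theorem}\label{hidden}
If the change is hidden, then there are regular dynamics $\theta^{(m)}$, with mean matrix $M_0$ and bounded second moments, such that $P_{\theta^{(m)}}$ and $Q_m$ are mutually contiguous. That is, for any events $A_m$ depending on the whole trajectory,
\[
P_{\theta^{(m)}}(A_m)\to0\quad\Longleftrightarrow\quad Q_m(A_m)\to0 .
\]
\end{theorem}

Applying this to acceptance regions, we see that the power of honest tests against a hidden change stays bounded away from $1$. Applying it to rejection regions, we see that the power tends to $0$ if the level does. Together the three theorems give the characterization.

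\begin{corollary}\label{char}
Let each of $\theta_0\ne\theta_*$ be stable or regular. The following are equivalent, and if they hold we call the change \emph{detectable}.
\begin{enumerate}
\item There are $\alpha<1$ and events $A_m$ with $\sup_{\theta\in\Theta}P_\theta(A_m)\le\alpha$ and $Q_m(A_m)\to1$.
\item $Q_m(\tau<\infty)\to1$ for every $\alpha\in(0,1)$.
\item The change is not hidden.
\end{enumerate}
\end{corollary}

\begin{remark}
By Theorem \ref{hidden}, case (S) remains undetectable if $\mathcal H_0$ is restricted to dynamics with all moments finite, a known mean matrix and a known, sufficiently large bound on the variances.
\end{remark}

\begin{remark}
Condition (iii) of Assumption \ref{regular} is used only to identify $M$ in the proof of Theorem \ref{power}. Repeated explosive roots cause a related difficulty in vector autoregressions (Phillips and Magdalinos, 2013), and we do not classify the exceptional matrices. Also, deciding whether $\Theta_n$ is empty is an infinite-dimensional feasibility problem, for which we do not claim an efficient algorithm.
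\end{remark}

\subsection{Stable and GINAR($p$) processes}

In the stable case we also bound the delay.

\begin{proposition}\label{delay}
If $\theta_0\ne\theta_*$ are stable, then $Q_m(\tau\le m+C\log m)\to1$ for some constant $C$.
\end{proposition}

This covers every change of distribution, whether or not it affects the first two moments. For comparison, Proposition 2.4 of Ned\'enyi (2014) gives a delay of $O_P(\sqrt m)$ for changes of the expected values, when the training sample is a fixed fraction of the pre-change data. The subcritical GINAR($p$) processes in Subsection 2.3 of that paper are stable $p$-type processes, so Proposition \ref{delay} applies to them.

\section{Examples}\label{examples}

\subsection{Single-type processes}

Let the innovations be Poisson. A change from Poisson offspring with mean $2$ to geometric offspring on $\N$ with mean $2$ raises the variance from $2$ to $6$, so it is hidden. The reverse change is detectable.

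Now let the offspring be Poisson with mean $1$, and let the innovations change from Poisson to geometric with the same mean $b>0$. This change is detectable exactly if $b\le1/2$.

\subsection{Several types}

Let the innovations and the offspring of all types have the uniform distribution $F$ on $\{y\in\N^p:\one^\top y\le3\}$. Then $M$ has rank one, $\varrho=3p/(p+1)>1$, and the dynamics is regular. Given a symmetric rational matrix $\Sigma\ne0$ and a small rational $c>0$, change all offspring distributions to
\[
F+\frac c2\sum_{j,k=1}^p\Sigma_{jk}\,(\delta_{e_j+e_k}-\delta_{e_j}-\delta_{e_k}+\delta_0).
\]
This preserves the means and adds $c\Sigma$ to the covariances. Hence the change is detectable exactly if $\Sigma$ is not completely positive. For instance, when $p=2$,
\[
\Sigma=\begin{bmatrix}1&1\\1&1\end{bmatrix}\ \text{is hidden},\qquad
\Sigma=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\ \text{is detectable},
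\]
although both matrices are positive semidefinite.

The construction takes polynomial time, and membership in the completely positive cone is NP-hard (Dickinson and Gijben, 2014). So deciding detectability is NP-hard, even if no individual has more than three children before or after the change.

\section{Theoretical details and proofs}\label{proofs}

\subsection{Moments and growth}\label{growth}

We write $E_{n-1}$ for conditional expectation given $X_0,\dots,X_{n-1}$, and $c,C$ for positive constants that may change from line to line. Put
\[
\eps_n=(X_n-MX_{n-1})/\sqrt{N_n}.
\]
By Rosenthal's inequality,
\begin{equation}\label{ros}
E_{n-1}\|\eps_n\|^k\le C_k,\qquad k\ge2,
\end{equation}
where $C_k$ depends only on a bound for the $k$-th moments of the dynamics. As long as the mean matrix is $M$,
\begin{equation}\label{rep}
X_n=M^nX_0+\sum_{k=1}^nM^{n-k}\sqrt{N_k}\,\eps_k .
\end{equation}

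For a regular dynamics with $\varrho\ge1$, call an eigenvalue \emph{large} if $|\lambda|^2\ge\varrho$. Let $\cE$ be the real invariant subspace of the large eigenvalues, and let $\Pi$ be the orthogonal projection onto $\cE^\perp$. If $\varrho=1$, then $\cE=\R u$. We have $\Pi M=\Pi M\Pi$. The operator $T=\varrho^{-1/2}\Pi M$ on $\cE^\perp$ has the eigenvalues $\lambda'/\sqrt\varrho$, where $\lambda'$ is not large. Fix a norm $|\cdot|$ on $\cE^\perp$ and $\kappa<1$ with $|Tx|\le\kappa|x|$.

\begin{lemma}\label{super}
Let $M$ have positive entries and $\varrho>1$. Let each step use a dynamics, which may depend on the step, with mean matrix $M$ and second moments at most $B$. There are $C$ and $\kappa_0\in(1/\varrho,1)$, depending only on $M,B,X_0$, and a random variable $W\ge0$ such that
\[
EN_n\le C\varrho^n,\qquad E\|\varrho^{-n}X_n-Wu\|\le C\kappa_0^n .
\]
Under $P_\theta$ with $\theta$ regular, $W>0$ almost surely.
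\end{lemma}

\begin{proof}
The first bound follows from $EX_n=MEX_{n-1}+O(1)$, and it gives $E\|\sqrt{N_k}\eps_k\|\le C\varrho^{k/2}$. Since $\varrho^{-n}M^n\to uv^\top$ geometrically, (\ref{rep}) yields the second bound with $W=v^\top(X_0+\sum_k\varrho^{-k}\sqrt{N_k}\eps_k)$.

Under $P_\theta$ there are infinitely many immigrants. Each founds an independent process $Y_n$ without immigration, whose $L^2$-bounded martingale $\varrho^{-n}v^\top Y_n$ has a positive limit with probability at least $c$. Hence $W>0$.
\end{proof}

The recurrence criterion below is classical for $p=1$. The proof uses Lyapunov functions in the manner of Lamperti (1960); see Adam (2015) for related multitype criteria.

\begin{lemma}\label{crit}
Let $\theta$ be regular with $\varrho=1$. The following hold $P_\theta$-almost surely.
\begin{enumerate}
\item If $2v^\top b\le v^\top V(u)v$, then $0,e_1,\dots,e_p$ are visited infinitely often.
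\item Otherwise, for every $\delta>0$,
\[
\sum_nN_n^{-1}=\infty,\quad\sum_nN_n^{-1-\delta}<\infty,\quad \frac{N_{n+1}}{N_n}\to1,\quad\Pi X_{n-1}=O(N_n^{1/2+\delta}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Every state leads to $0$ in one step with positive probability, and $0$ leads to each $e_j$. So if some finite set is visited infinitely often, then so are $0,e_1,\dots,e_p$.

Put $\beta=v^\top b$ and $\sigma^2=v^\top V(u)v$. Start from $x$, and let $s=2+v^\top x$ and $\Delta=v^\top(X_1-x)$. As $x-(v^\top x)u$ is a linear function of $\Pi x$,
\[
E\Delta=\beta,\qquad E\Delta^2=\sigma^2s+O(1+|\Pi x|),\qquad E|\Delta|^k=O(s^{k/2}).
\]
In case (i) take $f(s)=\sqrt{\log s}$ and $a=0$. In case (ii) take $f(s)=s^{-a}$, with any $a>0$ such that $(1+a)\sigma^2<2\beta$. The event $|\Delta|>s/2$ contributes less than any power of $s$, so Taylor's formula gives
\[
Ef(s+\Delta)-f(s)=\beta f'(s)+\tfrac12\sigma^2sf''(s)+O\big(\Psi(x)+s^{-a-3/2}\big),\qquad\Psi(x)=|\Pi x|s^{-a-2}.
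\]
From $|\Pi X_1|\le\kappa|\Pi x|+C\sqrt s\|\eps_1\|$ and $|\Pi x|\le Cs$ we get in the same way $E\Psi(X_1)\le\kappa\Psi(x)+O(s^{-a-3/2})$. Thus for a large constant $L$ the function $\Phi(x)=f(s)+L\Psi(x)$ satisfies
\begin{equation}\label{drift}
E\Phi(X_1)-\Phi(x)\le\beta f'(s)+\tfrac12\sigma^2sf''(s)+O(s^{-a-3/2}).
\end{equation}

In case (i) the right side is at most $-\sigma^2/(8s\log^{3/2}s)+O(s^{-3/2})$, which is negative outside a finite set. As $\Phi\to\infty$, supermartingale convergence shows that some finite set is visited infinitely often.

In case (ii) the right side is at most $-cs^{-1-a}$ outside a finite set containing $0$. Now $\Phi$ is positive and tends to $0$, so from distant states this set is avoided forever with positive probability. Such states can be reached from $0$. Hence $0$, and therefore every state, is transient. Summing (\ref{drift}) along the trajectory gives $E\sum N_n^{-1-a}<\infty$, and $a$ can be arbitrarily small.

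Next, $EN_n\le Cn$, so $\liminf n^{-2}\sum_{k\le2n}N_k<\infty$ by Fatou's lemma. Since $\sum_{n<k\le2n}N_k^{-1}\ge n^2/\sum_{k\le2n}N_k$, the series $\sum N_n^{-1}$ diverges.

Finally, let $\delta<1/2$. By (\ref{ros}) and the conditional Borel--Cantelli lemma, $\|\eps_n\|\le N_n^\delta$ eventually. So $s_n=2+v^\top X_n$ satisfies $s_n/s_{n-1}\to1$, and $y_n=|\Pi X_n|s_n^{-1/2-\delta}$ eventually satisfies $y_n\le\frac{1+\kappa}2y_{n-1}+C$. Hence $y_n$ is bounded and $X_n/s_n\to u$. This proves the last two claims.
\end{proof}

A regular dynamics with $\varrho<1$ is stable, because its recurrent class contains $0,e_1,\dots,e_p$. So under every recurrent dynamics, $p+1$ affinely independent states are visited infinitely often. Under every transient dynamics, almost surely
\begin{equation}\label{basic}
N_n\to\infty,\qquad N_{n+1}/N_n\to\varrho,\qquad X_{n-1}/N_n\to u .
\end{equation}

\subsection{Limit theorems for the residuals}

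In this subsection the process follows a transient dynamics and $r=\dim\cE$. Define real numbers $q_k$ by $\prod_{\lambda\text{ large}}(1-\lambda z)=\sum_{k=0}^rq_kz^k$, and put
\[
\zeta_n=\frac{\Pi X_{n-1}}{\sqrt{N_n}},\qquad U_n=\sum_{k=0}^r\big(\|\eps_{n-k}\|+\|\zeta_{n-k}\|\big),\qquad\mathbf X_n=[X_{n-2},\dots,X_{n-r-1}],
\]
with $\eps_n=\zeta_n=0$ for $n\le0$. We abbreviate $J_n^{(r)}$ to $J_n$.

\begin{lemma}\label{regr}
Almost surely the following hold.
\begin{enumerate}
\item $\|D\mathbf X_n\|/\sqrt{N_n}\to\infty$ for every matrix $D$ that does not vanish on $\cE$.
\item $J_n=\sum_{k=0}^rq_k\varrho^{-k/2}\zeta_{n-k}+o(U_n)$ and $Z_n^{(r)}=O(U_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I_n=\sum_{k=0}^rq_kX_{n-1-k}$. Express each term through $X_{n-1-r}$ as in (\ref{rep}). Since $\sum_kq_kM^{r-k}=\prod_{\lambda\text{ large}}(M-\lambda)$ vanishes on $\cE$, we get $I_n=O(\sqrt{N_n}U_n)$. Let $\Pi_n$ be the projection onto the orthogonal complement of the columns of $\mathbf X_n$. With $a_n=(a_{n,k})_{k=1}^r$ and $q=(q_k)_{k=1}^r$,
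\begin{equation}\label{ls}
\sqrt{N_n}J_n=\Pi_nI_n,\qquad\mathbf X_n(a_n+q)=I_n-\Pi_nI_n .
\end{equation}
Let $\sigma_n$ be the least singular value of $\mathbf X_n$. We claim that
\begin{equation}\label{claim}
\Pi_n\to\Pi,\qquad\sigma_n/\sqrt{N_n}\to\infty,\qquad a_n\to-q .
\end{equation}
For $\varrho=1$ we have $r=1$ and $q_1=-1$, and the claim follows from (\ref{basic}).

Let $\varrho>1$. The large eigenvalues are simple and satisfy $|\lambda|>\sqrt\varrho$, by Assumption \ref{regular}(iii). Let $u_\lambda,v_\lambda$ be right and left eigenvectors with $v_\lambda^\top u_\lambda=1$. By (\ref{ros}), $\|\eps_n\|\le n$ eventually, so (\ref{rep}) gives
\[
X_n=\sum_{\lambda\text{ large}}W_\lambda\lambda^nu_\lambda+O(n\varrho^{n/2}),\qquad W_\lambda=v_\lambda^\top\Big(X_0+\sum_{k\ge1}\lambda^{-k}\sqrt{N_k}\eps_k\Big).
\]
In particular $U_n=O(n)$.

We check that $W_\lambda\ne0$. The variable $W_\lambda-EW_\lambda$ is a sum of martingale differences. Its variance is at least that of the first one, hence at least $cN_1$. Its $L^4$ norm is at most $C\sqrt{N_1}$, by (\ref{ros}) and the bound $EN_k^2\le C\varrho^{2k}N_1^2$, which follows from (\ref{rep}). These constants do not depend on $X_0$. By the Cauchy--Schwarz inequality, two independent copies of $W_\lambda$ therefore differ with probability at least $c$. So $P(W_\lambda=0)$ is bounded away from $1$ uniformly in the initial state. The Markov property and L\'evy's zero--one law give $P(W_\lambda=0)=0$.

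Up to an error $O(n\varrho^{n/2})$, the matrix $\mathbf X_n$ is the product of $[u_\lambda]_\lambda$, $\operatorname{diag}(W_\lambda\lambda^n)$ and the invertible Vandermonde matrix $[\lambda^{-k-1}]_{\lambda,k}$. This product has column space $\cE$, and its least singular value is at least $c\min_\lambda|\lambda|^n$. That exceeds $n\varrho^{n/2}$ by an exponential factor. Together with (\ref{ls}), this proves (\ref{claim}).

For (i), take $e\in\cE$ with $De\ne0$. By (\ref{claim}), $e=\lim\mathbf X_nc_n$ with $\|c_n\|\le C/\sigma_n$, so $\|D\mathbf X_n\|\ge c\sigma_n$ eventually. The first part of (ii) follows from (\ref{ls}), (\ref{claim}) and $\Pi I_n=\sum_kq_k\sqrt{N_{n-k}}\zeta_{n-k}$. The second follows from
\[
Z_n^{(r)}=MJ_n+\eps_n-\sum_{k=1}^ra_{n,k}\sqrt{N_{n-k}/N_n}\,\eps_{n-k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{erg}
Let $w_n=1$, or let $\varrho=1$ and $w_n=1/N_n$. Write $\Av_nY_k=\sum_{k\le n}w_kY_k/\sum_{k\le n}w_k$. Almost surely, $\Av_nU_k^2$ is bounded and
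\[
\Av_nf(\eps_k,\zeta_k,J_k)\to Ef(\eps,\zeta,J)
\]
for all continuous $f$ of at most linear growth. Here $(\eps,\zeta,J)$ is centred Gaussian, $\eps\sim\cN(0,V(u))$ is independent of $(\zeta,J)\in\cE^\perp\times\cE^\perp$, and $E\zeta J^\top$ is invertible on $\cE^\perp$.
\end{lemma}

\begin{proof}
The weights are predictable, at most $1$, and not summable. By the martingale strong law, $\Av_n(Y_k-E_{k-1}Y_k)\to0$ for every adapted sequence with bounded conditional second moments. In particular $\Av_n\|\eps_k\|^2$ is bounded.

By (\ref{basic}) and the central limit theorem, $E_{k-1}e^{\ii t^\top\eps_k}\to e^{-t^\top V(u)t/2}$. Since $w_{k+1}/w_k\to1$, shifting the index of a bounded sequence changes its average by $o(1)$. Apply these facts to $Y_k=\exp(\ii\sum_{j=0}^lt_j^\top\eps_{k-j})$ with rational $t_j$. By induction on $l$, the weighted empirical distribution of $(\eps_k,\dots,\eps_{k-l})$ converges to $\cN(0,V(u))^{\otimes(l+1)}$.

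We have
\[
\zeta_{n+1}=\sqrt{\varrho N_n/N_{n+1}}\,\big(T\zeta_n+\varrho^{-1/2}\Pi\eps_n\big),
\]
where the first factor tends to $1$. So eventually $w_{n+1}|\zeta_{n+1}|^2\le\kappa_1w_n|\zeta_n|^2+Cw_n\|\eps_n\|^2$ with $\kappa_1<1$. Summing shows that $\Av_n|\zeta_k|^2$, and hence $\Av_nU_k^2$, is bounded.

The weighted empirical distributions of $(\eps_{k+l},\zeta_{k+l})_{l\le0}$ are therefore tight. Every limit point is the law of a stationary sequence $(\tilde\eps_l,\tilde\zeta_l)$ in which the $\tilde\eps_l$ are i.i.d.\ $\cN(0,V(u))$ and $\tilde\zeta_{l+1}=T\tilde\zeta_l+\varrho^{-1/2}\Pi\tilde\eps_l$. As $T$ is a contraction, this law is unique, and $\tilde\zeta_0$ is a linear function of the earlier noises. Lemma \ref{regr}(ii) and the bound on second moments give the stated convergence, with $\eps=\tilde\eps_0$, $\zeta=\tilde\zeta_0$ and $J=\sum_kq_k\varrho^{-k/2}\tilde\zeta_{-k}$.

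Finally, $\Gamma=\Cov(\zeta)$ is positive definite on $\cE^\perp$, and
\[
E\zeta J^\top=\sum_{k=0}^rq_k\varrho^{-k/2}T^k\Gamma=\prod_{\lambda\text{ large}}\big(I-\lambda\varrho^{-1/2}T\big)\,\Gamma .
\]
The factors have the eigenvalues $1-\lambda\lambda'/\varrho$. These are nonzero by Assumption \ref{regular}(iii) if $\varrho>1$, and because $|\lambda'|<1$ if $\varrho=1$.
\end{proof}

\subsection{Identification of the parameters}

Let $\overline\Theta$ be the set of lists of $p+1$ subprobability measures on $\N^p$. It is compact and metrizable under pointwise convergence, and all closures are taken in it. Each $\pi_\theta(x,y)$ is a polynomial in finitely many atoms, so it is continuous on $\overline\Theta$. Within $\Theta$, pointwise convergence is convergence in total variation, so each $S^j_{k,l}$ is continuous on $\Theta$. Hence
\begin{equation}\label{closed}
\cL\cap\Theta=\Theta_\infty,\qquad\text{where}\quad\cL=\bigcap_n\overline{\Theta_n},\quad\Theta_\infty=\bigcap_n\Theta_n .
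\end{equation}

We record two consequences of the constraints. For a candidate $\theta'$, let
\[
\beta_n=1-\sum_{\|y-X_{n-1}\|\le d_n}\pi_{\theta'}(X_{n-1},y).
\]
Use score (b) with multiplier $-1$ and the inequality $-\log(1-(1-e^{-1})\beta)\ge\beta/2$. For $\theta'\in\cL$ we get
\begin{equation}\label{outl}
\sum_n\beta_n\le C+2\,\#\{n:\|X_n-X_{n-1}\|>d_n\},
\end{equation}
where $C$ is deterministic.

Next let $g_n$ be a complex sequence from (c), and $w_n=N_n^{-2\gamma}$. Write $E'_{n-1}$ for expectation computed from $\pi_{\theta'}$. For $\theta'\in\Theta_\infty$ and rational $a\in[-1,1]$, Hoeffding's lemma bounds the real and imaginary parts of $a\sum_{k\le n}(g_k-E'_{k-1}g_k)$ from above by $C_a+\frac{a^2}2\sum_{k\le n}w_k$. If $\sum w_k=\infty$, letting $a\to0$ from both sides gives
\begin{equation}\label{lln}
\sum_{k\le n}(g_k-E'_{k-1}g_k)=o\Big(\sum_{k\le n}w_k\Big).
\end{equation}

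The next lemma shows that a critical trajectory forces moment bounds on all remaining candidates. Let $\cK_B$ be the set of dynamics with $E\|\xi_i-\tilde\xi_i\|^{3.1}\le B$ for all $i$ and $E\|\eta-\tilde\eta\|^{1.5}\le B$, where the tilde denotes an independent copy.

\begin{lemma}\label{mom}
Let $X_0,\dots,X_{n_0}$ be given. Let each later step use one of two regular dynamics with the same mean matrix and $\varrho=1$, according to a deterministic schedule. For every $\delta>0$ there is a $B$, not depending on the schedule, such that $\Theta_\infty\subset\cK_B$ on an event of probability at least $1-\delta$.
\end{lemma}

\begin{proof}
After time $n_0$, the process $v^\top X_n$ is a martingale plus a drift whose increments lie between two positive constants. By Burkholder's inequality and (\ref{ros}),
\[
\|v^\top X_n\|_{L^{2k}}\le Cn+C\Big(\sum_{l\le n}\|N_l\|_{L^k}\Big)^{1/2}.
\]
By induction, $N_n=O(n)$ in every $L^k$. Since $T$ is a contraction, $\Pi X_n=O(\sqrt n)$ in every $L^k$. The same holds for $X_n-X_{n-1}=(M-I)\Pi X_{n-1}+\sqrt{N_n}\eps_n$.

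We claim that for large $t$, with probability at least $1-Ct^{-0.05}$,
\begin{equation}\label{good}
\|X_n-X_{n-1}\|\le n^{3/5}\ \ (n\ge t),\qquad\max_{n\le t}N_n\le t^{1.1},\qquad\min_i\sum_{n\le t}X_{n-1,i}\ge t^{1.9}.
\end{equation}
The first two statements follow from Markov's inequality. For the third, stop the martingale just before $\sum_{l\le n}N_l$ exceeds $t^{1.95}$. The stopped martingale has variance at most $Ct^{1.95}$. If $\sum_{n\le t}N_n\le t^{1.95}$, then $v^\top X_n\le Ct^{0.95}$ for some $n\in[t/2,t)$, so the stopped martingale falls below $-ct$. By Kolmogorov's inequality this has probability at most $Ct^{-0.05}$. Also $\sum_{n\le t}\|\Pi X_{n-1}\|\le t^{1.6}$ except with probability $Ct^{-0.1}$. As $X_{n-1,i}\ge u_i(N_n-1)-C\|\Pi X_{n-1}\|$, the claim follows.

Choose $t_0$ such that, with probability at least $1-\delta$, (\ref{good}) holds for all powers of two $t\ge t_0$. On this event let $\theta'\in\Theta_\infty$. By (\ref{outl}) with $d_n=n^{3/5}$, we have $\sum\beta_n\le C_1$ for a deterministic $C_1$. Let $\psi_i$ and $\psi_0$ be the probabilities under $\theta'$ that $\|\xi_i-\tilde\xi_i\|$ and $\|\eta-\tilde\eta\|$, respectively, exceed $2t^{3/5}$.

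For $n\le t$, two independent samples from $\pi_{\theta'}(X_{n-1},\cdot)$ differ by more than $2t^{3/5}$ with probability at most $2\beta_n$. Their difference is a sum of independent symmetric vectors $Y_k$. L\'evy's inequality $P(\max_k\|Y_k\|>a)\le2P(\|\sum_kY_k\|>a)$ gives
\[
\psi_0\le4\beta_n,\qquad\tfrac12\min(1,X_{n-1,i}\psi_i)\le1-(1-\psi_i)^{X_{n-1,i}}\le4\beta_n .
\]
Summing over $n\le t$ and using (\ref{good}), we get $t\psi_0\le4C_1$ and $t^{1.9}\min(t^{-1.1},\psi_i)\le8C_1$. So $\psi_i\le8C_1t^{-1.9}$ once $t^{0.8}>8C_1$. These tail bounds imply the assertion, because $\frac35\cdot3.1<1.9$ and $\frac35\cdot1.5<1$.
\end{proof}

For a stable or regular $\theta$, define a set $[\theta]\subset\Theta$ as follows.
\begin{itemize}
\item If $\theta$ is recurrent, $[\theta]=\{\theta\}$.
\item If $\theta$ is transient and $\varrho=1$, it consists of the dynamics with finite third offspring moments and the same $M$, $b$, $V(\cdot)$ and $K(u;\cdot)$ as $\theta$.
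\item If $\varrho>1$, it consists of the dynamics with finite offspring variances and the same $M$ and $V(u)$ as $\theta$.
\end{itemize}

\begin{proposition}\label{ident}
If all steps after some fixed time use a stable or regular $\theta$, then $\cL=\Theta_\infty\subset[\theta]$ almost surely.
\end{proposition}

\begin{proof}
The preceding almost sure statements remain valid by the Markov property. None of the null sets used below depends on the candidate $\theta'\in\cL$. By (\ref{closed}) it suffices to show that $\theta'\in[\theta]$.

\emph{The recurrent case.} Let $\nu_x$ and $\nu_{xy}$ count the transitions from $x$, and from $x$ to $y$, up to time $n$. Score (a) with multiplier $a$ gives
\[
a\nu_{xy}-\nu_x\log\big(1+(e^a-1)\pi_{\theta'}(x,y)\big)\le C .
\]
If $x$ is visited infinitely often, then $\nu_{xy}/\nu_x\to\pi_\theta(x,y)$. Divide by $\nu_x$, let $n\to\infty$, and then let $a\to0$ from both sides. This gives $\pi_{\theta'}(x,y)=\pi_\theta(x,y)$. So the generating functions satisfy
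\[
G'_0\prod_i(G'_i)^{x_i}=G_0\prod_iG_i^{x_i}>0\qquad\text{on }(0,1)^p
\]
for $p+1$ affinely independent states $x$. Taking logarithms yields $\theta'=\theta$.

Now let $\theta$ be transient. We take $w_n=1$ in Steps 2 and 3.

\emph{Step 1: no mass is lost.} By (\ref{outl}) with $d_n=n^n$, we have $\beta_n\to0$. So the total mass $F_0'(\N^p)\prod_iF'_i(\N^p)^{X_{n-1,i}}$ tends to $1$. All coordinates of $X_n$ tend to infinity, hence $\theta'\in\Theta$. Thus $\theta'\in\Theta_\infty$, and (\ref{lln}) applies.

\emph{Step 2: the offspring variances are finite.} By Lemmas \ref{regr} and \ref{erg}, $\Av_n\|Z_k^{(r)}\|^2$ is bounded. So $\Av_n\cos(t^\top Z_k^{(r)})\ge1/2$ when $t$ is a sufficiently small nonzero rational multiple of $e_j$. Let $\phi_i$ be the characteristic function of $F_i'$. If the $j$-th marginal of $F'_i$ had infinite variance, Fatou's lemma would give $N(1-|\phi_i(t/\sqrt N)|^2)\to\infty$. Then
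\[
\big|E'_{n-1}e^{\ii t^\top Z_n^{(r)}}\big|\le\big|\phi_i(t/\sqrt{N_n})\big|^{X_{n-1,i}}\to0,
\]
contradicting (\ref{lln}).

\emph{Step 3: $M'=M$ and $V'(u)=V(u)$.} Put $D=M-M'$ and $Z_n=Z_n^{\theta'}$. By Step 2, truncation at $N$ changes the offspring means by $o(1/N)$. Hence
\begin{equation}\label{z}
Z_n=\eps_n+DX_{n-1}/\sqrt{N_n}+o(N_n^{-1/2}),
\end{equation}
with a predictable error term. The distribution of $Z_n$ under $\pi_{\theta'}(X_{n-1},\cdot)$ converges to that of $Y\sim\cN(0,V'(u))$. So (\ref{lln}) gives
\begin{equation}\label{cf}
\Av_n\Big[e^{\ii s^\top J_k}\Big(e^{\ii t^\top Z_k-\delta\|Z_k\|^2}-Ee^{\ii t^\top Y-\delta\|Y\|^2}\Big)\Big]\to0 .
\end{equation}
Suppose that $D$ does not vanish on $\cE$. By Lemma \ref{regr}(i), $\|Z_k-\eps_k\|\to\infty$ along a set of lower density at least $1/r$. Since $\Av_n\|\eps_k\|^2$ is bounded, $\limsup\Av_ne^{-\delta\|Z_k\|^2}\le1-1/r$ for every $\delta>0$. This contradicts (\ref{cf}) with $s=t=0$ and small $\delta$.

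Hence $D=D\Pi$ and $Z_n=\eps_n+D\zeta_n+o(1)$. By Lemma \ref{erg} and (\ref{cf}) with $\delta=0$, the vector $\eps+D\zeta$ is independent of $J$ and distributed as $Y$. Independence gives $D\,E\zeta J^\top=0$, so $D=0$, and then $V'(u)=V(u)$. This finishes the case $\varrho>1$.

\emph{Step 4: the critical case.} Now take $w_n=1/N_n$. By Lemma \ref{mom}, $\theta'$ has finite third offspring moments and a finite innovation mean. Expanding the characteristic functions gives
\[
E_{n-1}e^{\ii t^\top\eps_n}=\exp\Big\{-\tfrac12t^\top V(X_{n-1}/N_n)t+\frac{\ii}{\sqrt{N_n}}\big(t^\top b-\tfrac16K(u;t)\big)+o(N_n^{-1/2})\Big\},
\]
and the same formula holds with primes. Write $\Delta V=V-V'$, and similarly $\Delta b$ and $\Delta K$. As $\Delta V(u)=0$, we have $\Delta V(X_{n-1}/N_n)=\Delta V(\zeta_n)/\sqrt{N_n}$. Therefore
\[
\sqrt{N_n}\,(E_{n-1}-E'_{n-1})e^{\ii t^\top\eps_n}=e^{-t^\top V(u)t/2}\,\Lambda(t,\zeta_n)+o(1+\|\zeta_n\|),
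\]
where $\Lambda(t,\zeta)=\ii\big(t^\top\Delta b-\tfrac16\Delta K(u;t)\big)-\tfrac12t^\top\Delta V(\zeta)t$.

By (\ref{lln}) with $\gamma=1/2$ and by (\ref{z}),
\[
\sum_{k\le n}N_k^{-1/2}e^{\ii s^\top J_k}\big(e^{\ii t^\top\eps_k}-E'_{k-1}e^{\ii t^\top\eps_k}\big)=o\Big(\sum_{k\le n}w_k\Big).
\]
The same holds with $E_{k-1}$ in place of $E'_{k-1}$, by the martingale strong law. Subtracting and using Lemma \ref{erg}, we obtain $E[e^{\ii s^\top J}\Lambda(t,\zeta)]=0$ for rational, hence for all, $s$ and $t$.

Taking $s=0$ gives $\Delta b=0$ and $\Delta K(u;\cdot)=0$. Differentiating at $s=0$ shows that the linear form $t^\top\Delta V(\zeta)t$ of $\zeta$ is uncorrelated with $J$, so it vanishes on $\cE^\perp$. Together with $\Delta V(u)=0$, this gives $\Delta V\equiv0$.
\end{proof}

\subsection{Proofs of the positive results}

\begin{proof}[Proof of Theorem \ref{level}]
Under $P_\theta$, the process $\exp S^j_{k,l}(\theta)$, $l\ge k$, is a positive martingale with mean $1$. By Ville's maximal inequality it violates its constraint with probability at most $\alpha/(j(j+1)k(k+1))$. Summing over $j$ and $k$ shows that $\theta\in\Theta_\infty$ with probability at least $1-\alpha$.
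\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Let $\cC\subset\overline\Theta$ be closed and disjoint from $[\theta_0]$. Under $P_{\theta_0}$, the decreasing compact sets $\overline{\Theta_n}\cap\cC$ have empty intersection by Proposition \ref{ident}, so they are eventually empty. As $\Theta_m$ depends only on $X_0,\dots,X_m$,
\begin{equation}\label{pre}
Q_m(\overline{\Theta_m}\cap\cC=\emptyset)\to1 .
\end{equation}
If this event occurs and $\cL\subset\cC$, then $\cL=\emptyset$, and compactness gives $\tau<\infty$. So it suffices to find, for each $\delta>0$, a set $\cC$ as above that contains $\cL$ with $Q_m$-probability at least $1-\delta$ for all $m$. By Proposition \ref{ident}, $\cL=\Theta_\infty\subset[\theta_*]$ holds $Q_m$-almost surely.

If $\theta_*$ is recurrent, take $\cC=\{\theta_*\}$. Indeed, $\theta_*\in[\theta_0]$ would mean either that $\theta_*=\theta_0$ or that $\theta_*$ satisfies the condition for transience.

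Let $\theta_*$ be transient. The second offspring moments are bounded on $[\theta_*]$, because the coordinates of its Perron vector are positive. By uniform integrability, every element of $\overline{[\theta_*]}$ has mean matrix $M_*$. So if $M_0\ne M_*$, take $\cC=\overline{[\theta_*]}$. In the remaining cases $M_0=M_*$, and both dynamics are regular.

Let $\varrho>1$. Suppose that dynamics $\theta_k\in[\theta_*]$ converge to some $\theta'\in[\theta_0]$. The offspring means are the same for all of them, and $\sum_iu_iE_{\theta_k}\xi_i\xi_i^\top$ does not depend on $k$. Hence
\[
V_*(u)-V_0(u)=\lim_{l\to\infty}\lim_{k\to\infty}\sum_{i=1}^pu_iE_{\theta_k}\big[\xi_i\xi_i^\top;\ \|\xi_i\|>l\big].
\]
The offspring vectors are nonnegative, so the right side lies in the closed cone of completely positive matrices. This is case (S), which was excluded. Thus $\cC=\overline{[\theta_*]}$ works again.

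Let $\varrho=1$. Take $\cC=[\theta_*]\cap\cK_B$, with $B$ from Lemma \ref{mom} for $n_0=0$. On this set the means are fixed, so the offspring moments of order $3.1$ and the innovation moments of order $1.5$ are bounded. By uniform integrability and Fatou's lemma, $\cC$ is closed. If it met $[\theta_0]$, then $\theta_0$ would have the same $b$, $V(\cdot)$ and $K(u;\cdot)$ as $\theta_*$. This is case (C), which was also excluded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{delay}]
By the generating function argument in Proposition \ref{ident}, there are a recurrent state $x$ of $\theta_*$ and a state $y$ with $\pi_{\theta_*}(x,y)\ne\pi_{\theta_0}(x,y)$. So there are a rational $a\in[-1,1]$, a $\delta>0$ and an open neighbourhood $\mathcal O$ of $\theta_0$ such that
\[
a\pi_{\theta_*}(x,y)-\log\big(1+(e^a-1)\pi_\theta(x,y)\big)\ge\delta,\qquad\theta\in\mathcal O .
\]
By (\ref{pre}), $Q_m(\Theta_m\subset\mathcal O)\to1$. Count transitions in steps $m+1,\dots,m+d$. For the corresponding score (a) and all $\theta\in\mathcal O$,
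\[
S^j_{m+1,m+d}(\theta)\ge\delta\nu_x+a\big(\nu_{xy}-\pi_{\theta_*}(x,y)\nu_x\big).
\]
The variables $X_m$ are tight. So by the ergodic theorem the right side exceeds $cd$ with probability tending to $1$ as $d\to\infty$, uniformly in $m$. The threshold is $2\log m+O(1)$, so $d=\lfloor C\log m\rfloor$ suffices.
\end{proof}

\subsection{Hidden changes}

For discrete distributions put $h(F,G)=\frac12\sum_y(\sqrt{F(y)}-\sqrt{G(y)})^2$. Recall that $h\le\tv\le\sqrt{2h}$, and that $h(F*F',G*G')\le h(F,G)+h(F',G')$. The first lemma is a discrete form of a bound of Kabanov, Liptser and Shiryaev (1986).

\begin{lemma}\label{hell}
Let $P,P'$ be laws of trajectories with the same initial state. Let $h_n$ be the value of $h$ between their conditional distributions of $X_n$ given the past. For every $\delta\in(0,1)$,
\[
\tv(P,P')\le2\sqrt{2\delta}+P\Big(\sum_nh_n>\delta\Big).
\]
\end{lemma}

\begin{proof}
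It suffices to consider finite horizons. Let $P''$ make step $n$ as $P'$ does if $h_1+\dots+h_n\le\delta$, and as $P$ does otherwise. Backward induction, using $(1-a)(1-a')\ge1-a-a'$, shows that the affinity $1-h(P,P'')$ is at least $1-\delta$. So $\tv(P,P'')\le\sqrt{2\delta}$. Moreover, $P'$ and $P''$ agree on $\{\sum h_n\le\delta\}$. Hence $\tv(P',P'')\le P''(\sum h_n>\delta)\le P(\sum h_n>\delta)+\sqrt{2\delta}$.
\end{proof}

The second lemma is the classical lattice local limit theorem, with the uniformity that we need. For $x\ne0$ write $N=1+\one^\top x$ and $z=(y-Mx)/\sqrt N$, and let $\varphi_x$ be the density of $\cN(0,V(x/N))$.

\begin{lemma}\label{llt}\leavevmode
\begin{enumerate}
\item Let $F_0,\dots,F_p$ give mass at least $c_0$ to each of $0,e_1,\dots,e_p$, and have second moments at most $C_0$ and third moments at most $R$, where $R\ge1$. Then
\[
|N^{p/2}\pi_\theta(x,y)-\varphi_x(z)|\le CR/\sqrt N,
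\]
where $C$ depends only on $p,c_0,C_0$.
\item For a fixed regular $\theta$, uniformly in $x\neq0$ and $y$,
\[
N^{p/2}\pi_\theta(x,y)=\varphi_x(z)\big(1+N^{-1/2}H_{1,x}(z)+N^{-1}H_{2,x}(z)\big)+O(N^{-3/2}).
\]
Here $H_{1,x}$ and $H_{2,x}$ are polynomials of degrees at most $3$ and $6$ with bounded coefficients. The Fourier transform of $\varphi_xH_{1,x}$ is $\ii(t^\top b-\frac16K(x/N;t))e^{-t^\top V(x/N)t/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$ be the characteristic function of $\eps_1$ when $X_0=x$. Then
\[
N^{p/2}\pi_\theta(x,y)=(2\pi)^{-p}\int_{\sqrt N[-\pi,\pi]^p}e^{-\ii t^\top z}\chi(t)\,dt .
\]
The characteristic function of $F_i$ satisfies $1-|\phi_i(t)|^2\ge2c_0^2\sum_j(1-\cos t_j)$. So on the domain of integration, each of the $N$ factors of $\chi(t)$ has modulus at most $e^{-c\|t\|^2/N}$.

(i) Each centred offspring factor differs from the corresponding Gaussian factor by at most $CR\|t\|^3N^{-3/2}$. The innovation factor differs from $1$ by at most $C\|t\|/\sqrt N$. Telescoping gives
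\[
|\chi(t)-e^{-t^\top V(x/N)t/2}|\le CRN^{-1/2}(1+\|t\|^3)e^{-c\|t\|^2}.
\]
Integrate, and note that the Gaussian integral outside the domain is $O(e^{-cN})$.

(ii) For $\|t\|\le N^{1/10}$ and large $N$, Taylor's formula gives
\[
\log\chi(t)=-\tfrac12t^\top V(x/N)t+\frac{\ii(t^\top b-\frac16K(x/N;t))}{\sqrt N}+\frac{L_x(t)}N+O\Big(\frac{1+\|t\|^5}{N^{3/2}}\Big),
\]
where $L_x$ is a polynomial of degree at most $4$ with bounded coefficients. Exponentiate and keep the terms up to order $1/N$. The remainder is at most $N^{-3/2}e^{-c\|t\|^2}$ times a fixed polynomial in $\|t\|$. Fourier inversion gives the claim, since the region $\|t\|>N^{1/10}$ contributes less than any power of $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hidden}]
Write $\pi_0$ and $\pi_*$ for the transition probabilities of $\theta_0$ and $\theta_*$.

\emph{Case (C).} Take $\theta^{(m)}=\theta_0$, and fix $\delta>0$ with $(p+12)\delta\le1/4$. Let $N$ be large and $\|\Pi x\|\le N^{1/2+\delta}$. The two expansions given by Lemma \ref{llt}(ii) have the same $\varphi_x$. Since $K_0-K_*$ vanishes at $u$, the coefficients of their polynomials $H_{1,x}$ differ by $O(\|\Pi x\|/N)$. So for $\|z\|\le N^\delta$, the two brackets are $1+o(1)$ and differ by $O(N^{-1+6\delta})$. Using $(\sqrt a-\sqrt{a'})^2\le|a-a'|$ for the remainders, we get
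\[
\big(\sqrt{\pi_0(x,y)}-\sqrt{\pi_*(x,y)}\big)^2\le CN^{-p/2}\big(N^{-3/2}+N^{-2+12\delta}\big).
\]
There are $O(N^{p/2+p\delta})$ such points $y$, and by (\ref{ros}) the others have total mass $O(N^{-2})$. Hence
\[
h(\pi_0(x,\cdot),\pi_*(x,\cdot))\le CN^{-5/4}.
\]
By Lemma \ref{crit}(ii), these quantities are summable along $P_{\theta_0}$-almost every trajectory. The laws $P_{\theta_0}$ and $Q_m$ use different transitions only after step $m$, so Lemma \ref{hell} gives $\tv(P_{\theta_0},Q_m)\to0$.

\emph{Case (S), construction.} Write $V_*(u)-V_0(u)=\sum_{l=1}^\ell a_la_l^\top$ with $a_l\in[0,\infty)^p$, and put $R=\varrho^{m/2}$. Let $\Poi(a)$ be the law of a vector of independent Poisson variables with mean vector $a$. The signed measure
\[
\mu_l=\Poi(Ra_l)-\delta_0-R\sum_{j=1}^pa_{l,j}(\delta_{e_j}-\delta_0)
\]
has total mass $0$, first moment $0$, and second moment matrix exactly $R^2a_la_l^\top$. Let $\theta^{(m)}$ have the innovation distribution of $\theta_0=(F_0,\dots,F_p)$ and the offspring distributions
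\[
F_i^{(m)}=F_i+R^{-2}\sum_{l=1}^\ell\mu_l,\qquad i=1,\dots,p .
\]
Mass is removed only at $0,e_1,\dots,e_p$, and only an amount $O(1/R)$. So for large $m$ this is a regular dynamics. It has mean matrix $M$, bounded second moments and third moments $O(R)$, and $V^{(m)}(u)=V_*(u)$. Denote its transition probabilities by $\pi_m$.

\emph{Small populations.} The atoms at $0,e_1,\dots,e_p$ are bounded below and change by $O(1/R)$. The total mass added elsewhere is $O(R^{-2})$. Thus $h(F_i,F_i^{(m)})\le CR^{-2}$, and
\begin{equation}\label{small}
h(\pi_0(x,\cdot),\pi_m(x,\cdot))\le CN/R^2 .
\end{equation}

\emph{Large populations.} Put $\omega=R/\sqrt N+\|x/N-u\|$. By Lemma \ref{llt}(i) and $V^{(m)}(u)=V_*(u)$, we have $|\pi_*(x,y)-\pi_m(x,y)|\le C\omega N^{-p/2}$. For $B\ge1$, sum over $\|z\|\le B$ and use Chebyshev's inequality elsewhere. This bounds the total variation distance by $C(B^p\omega+B^{-2})$. Optimizing in $B$,
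\begin{equation}\label{large}
h(\pi_*(x,\cdot),\pi_m(x,\cdot))\le C\big(R/\sqrt N+\|x/N-u\|\big)^{2/(p+2)} .
\end{equation}

\emph{Intermediate populations.} For every $B$ there is a $C_B$ such that, for large $m$, each $\pi\in\{\pi_0,\pi_*,\pi_m\}$ satisfies
\begin{equation}\label{mid}
C_B^{-1}\le R^p\pi(x,y)\le C_B\qquad\text{if }\ B^{-1}\le N/R^2\le B\ \text{ and }\ \|z\|\le B .
\end{equation}
All of this follows directly from Lemma \ref{llt}(i), except the lower bound for $\pi_m$. For that, write
\[
F_i^{(m)}=(1-\ell R^{-2})F_i^\circ+R^{-2}\sum_l\Poi(Ra_l).
\]
The distributions $F_i^\circ$ have bounded third moments, and their means differ from those of $F_i$ by $O(1/R)$. This shifts $z$ by a bounded amount. So by Lemma \ref{llt}(i), their transition probabilities satisfy $\pi^\circ(x,y)\ge cR^{-p}$. It remains to note that $\pi_m(x,y)\ge(1-\ell R^{-2})^N\pi^\circ(x,y)$.

\emph{Contiguity.} Let $(P,P')$ be the pair $P_{\theta^{(m)}},Q_m$ in either order. For fixed $L$, let $P''$ use the transitions of $P$ in the steps with $|n-m|\le L$, and those of $P'$ in all other steps.

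Lemma \ref{super} applies to all three laws, with constants independent of $m$ and $L$. By (\ref{small}), any fixed number of initial steps converges in law to its $P_{\theta_0}$-counterpart as $m\to\infty$. Hence $W$ converges in law to an almost surely positive variable. By Markov's inequality, for every $\delta>0$ there is thus a $B$, independent of $L$, such that for large $m$ the event
\begin{equation}\label{event}
B^{-1}\le\varrho^{-n}N_n\le B,\qquad\|X_{n-1}/N_n-u\|\le B\kappa_0^{n/2}\qquad\text{for all }n\ge m/2
\end{equation}
has probability at least $1-\delta$ under each of the three laws.

Compare $P$ with $P''$. By (\ref{small}), the sum of the $h_n$ over $n<m-L$ has expectation at most $C\varrho^{-L}$. By (\ref{large}), on the event (\ref{event}) their sum over $n>m+L$ is at most $C_B\varrho^{-L/(p+2)}+o(1)$. The other terms vanish. So Lemma \ref{hell} gives
\begin{equation}\label{close}
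\lim_{L\to\infty}\limsup_{m\to\infty}\tv(P,P'')=0 .
\end{equation}

The laws $P''$ and $P'$ use different transitions in at most $2L+1$ steps. By (\ref{event}), (\ref{ros}) with $k=2$, and (\ref{mid}), there is an event of $P''$-probability at least $1-2\delta$ on which their likelihood ratio is at most a constant $C_{L,\delta}$. Hence for large $m$
\[
P(A_m)\le\tv(P,P'')+2\delta+C_{L,\delta}P'(A_m).
\]
Suppose that $P'(A_m)\to0$. Let $m\to\infty$, then $\delta\to0$, and then $L\to\infty$. By (\ref{close}) we get $P(A_m)\to0$. Since the order of the pair was arbitrary, the two sequences are mutually contiguous.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adam, E. (2015). Criterion of unlimited growth of critical multidimensional stochastic models. arXiv:1502.04046.

Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

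Braunsteins, P., Hautphenne, S. and Kerlidis, J. (2025). Existence and non-existence of consistent estimators in supercritical controlled branching processes. arXiv:2504.03389.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22, 106--117.

Dickinson, P.~J.~C. and Gijben, L. (2014). On the computational complexity of membership problems for the completely positive cone and its dual. \emph{Comput. Optim. Appl.} 57, 403--415.

Donoho, D.~L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.

Heyde, C.~C. (1974). On estimating the variance of the offspring distribution in a simple branching process. \emph{Adv. Appl. Probab.} 6, 421--433.

Hudecov\'a, \v S., Hu\v skov\'a, M. and Meintanis, S.~G. (2017). Tests for structural changes in time series of counts. \emph{Scand. J. Statist.} 44, 843--865.

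Kabanov, Yu.~M., Liptser, R.~Sh. and Shiryaev, A.~N. (1986). On the variation distance for probability measures defined on a filtered space. \emph{Probab. Theory Related Fields} 71, 19--35.

Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process I. \emph{J. Math. Anal. Appl.} 1, 314--330.

Levin, L.~A. (1973). On the notion of a random sequence. \emph{Soviet Math. Dokl.} 14, 1413--1416.

Lockhart, R. (1982). On the non-existence of consistent estimates in Galton--Watson processes. \emph{J. Appl. Probab.} 19, 842--846.

Ned\'enyi, F. (2014). A CUSUM type change detection test based on martingale differences. arXiv:1407.4412.

Ned\'enyi, F.~K. (2018). An online change detection test for parametric discrete-time stochastic processes. \emph{Sequential Anal.} 37, 246--267.

Pap, G. and Szab\'o, T.~T. (2013). Change detection in INAR($p$) processes against various alternative hypotheses. \emph{Comm. Statist. Theory Methods} 42; arXiv:1111.2532.

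Phillips, P.~C.~B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. \emph{Econometric Theory} 29, 808--837.

Ram, A. and Ramdas, A. (2026). Power one sequential tests exist for weakly compact $\mathcal P$ against $\mathcal P^c$. arXiv:2604.03218.

Ramdas, A. (2026). A complete characterization of sequential testability and change detectability in i.i.d.\ models. arXiv:2609.05752.

Saha, A. and Ramdas, A. (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.

Shekhar, S. and Ramdas, A. (2023). Reducing sequential change detection to sequential estimation. arXiv:2309.09111.

Sz\H ucs, G. (2014). Ergodic properties of subcritical multitype Galton--Watson processes. arXiv:1402.5539.

Wei, C.~Z. and Winnicki, J. (1990). Estimation of the means in the branching process with immigration. \emph{Ann. Statist.} 18, 1757--1773.

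Winnicki, J. (1991). Estimation of the variances in the branching process with immigration. \emph{Probab. Theory Related Fields} 88, 77--106.

\endgroup
\end{document}
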